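\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\rout}{\rho^{out}}
\newcommand{\cl}{\langle\mathcal{S}\rangle}

\title{Optimal Gradient Estimation for Parameterized Quantum Circuits\\ with Free-Fermionic Lie Algebraic Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
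\maketitle

\begin{abstract}
Training a parameterized quantum circuit requires estimates of many partial derivatives whose observables do not commute. For an ansatz $e^{iA}$ with $p$ Pauli generators closed under commutation, Heidari, Mozakka and Szpankowski gave a copy bound proportional to $\log p/\epsilon^2$. Its prefactor, however, is exponential in $p$ and proportional to $\tr O^2$, where $O$ is the measured observable. We give a polynomial-time algorithm that uses $O(\sqrt{\kappa}\log(p/\delta)/\epsilon^2)$ copies for any Pauli generators, any parameter values, any input state and any block-encoded observable of norm at most one. Here $\kappa$ is a local commutation index defined through the dynamical Lie algebra, and it is at most two for free fermions. We obtain the optimal complexity $\Theta(\log(p/\delta)/\epsilon^2)$ whenever the generators split into a constant number of free-fermionic families of bounded multiplicity. This includes interacting models whose Lie algebra has exponential dimension. Earlier methods give $O(\log p/\epsilon^4)$ or $O(\log^5p/\epsilon^2)$ copies for this class in polynomial time, and $O(\log^2p/\epsilon^2)$ without a time bound. The proof rests on a collective threshold test with sub-Gaussian back-action.
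\end{abstract}

\section{Introduction}
Variational quantum algorithms train a parameterized quantum circuit (PQC) with a classical optimizer, and are used in chemistry, combinatorial optimization and learning \cite{Cerezo}. A gradient-based optimizer needs all $p$ partial derivatives of the loss in every iteration. Each derivative is an expectation value, so the number of copies of the circuit's output state is a basic cost of training.

If the corresponding observables commuted, $O(\log(p/\delta)/\epsilon^2)$ copies would give all derivatives to accuracy $\epsilon$ with probability $1-\delta$. We call this the \emph{classical rate}. In general they do not commute, and measuring one disturbs the others. Parameter shift rules \cite{Mitarai,BC} spend separate copies on each derivative. Shadow tomography \cite{Aaronson} lets the derivatives share copies \cite{Abbas}, but whether it can attain the classical rate in general is open \cite{GPSTW}.

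Heidari, Mozakka and Szpankowski \cite{HMS} proposed to exploit the dynamical Lie algebra (DLA) of the circuit. They consider $U(\vec a)=\exp(i\sum_ja_jP_j)$, where the Pauli strings $P_j$ are closed under commutation. Their Theorem~3 obtains the gradient from $O(p)$ Hadamard tests and $O(p^3+pn)$ classical operations on $n$ qubits. Their Theorem~5 combines this with classical shadows and gives the copy bound
\begin{equation}\label{eq:old}
O\Big(\frac{B\,e^{pc}}{pc\,\epsilon^2}\log\frac p\delta\Big),\qquad\text{where }\tr O^2\le B\text{ and }|a_j|\le c .
\end{equation}
This is the classical rate only when $B=O(1)$ and $c=O(1/p)$. A single Pauli observable already has $\tr O^2=2^n$.

In this work we use the Lie algebra to control measurement disturbance. A measurement of one generator rotates the expectation values of the DLA basis into one another, and an uncertainty relation limits how much of this motion can reach any one basis element. For free-fermionic algebras this yields the classical rate, with no restriction on $B$ or $c$.

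\subsection{Summary of the Main Results}
We first encode all partial derivatives as Pauli expectation values of a single state. We then estimate them with two batches of copies. The first batch identifies the large expectation values, by a test that is almost inactive on small ones. The second batch is used to measure the large values weakly, and a known damping factor is divided out.

The difficulty lies in the first batch. The number of values near the threshold can far exceed the number of copies, so the state as a whole is not preserved. We show that each collective observable nevertheless stays near its initial value, except with exponentially small probability. Taking $O$ to be normalized, the results are as follows.
\begin{itemize}
\item For any Pauli generators, $O(\sqrt\kappa\log(p/\delta)/\epsilon^2)$ copies and polynomial time suffice, where $\kappa$ is the index in Definition~\ref{def:kappa}. The generators may also be split into groups, whose costs add (Theorem~\ref{thm:main}).
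\item The classical rate holds for a constant number of free-fermionic groups of bounded multiplicity (Corollary~\ref{cor:ff}). This covers the full Ising-chain algebras, and fermions with arbitrary hopping, pairing and density--density interactions.
\item No set of Pauli generators admits a better worst-case rate (Proposition~\ref{prop:lower}).
\item All entries of the covariance matrix of any $n$-mode fermionic state can be estimated in polynomial time from $O(\log(n/\delta)/\epsilon^2)$ copies (Corollary~\ref{cor:cov}).
\item For any Pauli generators, closed or not, the factor $e^{pc}/(pc)$ can be deleted from \eqref{eq:old} (Proposition~\ref{prop:hs}).
\end{itemize}
The two propositions follow from standard arguments and are included to complete the comparison.

\subsection{Comparison With Related Methods}
Table~\ref{tab} compares the methods on the closed set of all Majorana bilinears. Shadow tomography algorithms are applied to the gradient through Lemma~\ref{lem:encode}.

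\begin{table}[t]
\centering
\begin{tabular}{l|cc}
Method & Copies & Polynomial time\\
\midrule
Hadamard tests and shadows \cite{HMS} & $O(2^ne^{pc}\log p/(pc\,\epsilon^2))$ & conditional\\
Fermionic shadows \cite{ZRM} & $O(n\log p/\epsilon^2)$ & yes\\
Bell sampling \cite{HKP21,KGKB} & $O(\log p/\epsilon^4)$ & yes\\
Online updates \cite{COPW} & $\tilde O(\sqrt n\log p/\epsilon^3)$ & not known\\
Minimax \cite{JHL,GPSTW} & $O(\log^2p/\epsilon^2)$ & not known\\
Protected weak measurement \cite{Li} & $O(\log^5p/\epsilon^2)$ & yes\\
Corollary~\ref{cor:ff} and Proposition~\ref{prop:lower} & $\Theta(\log p/\epsilon^2)$ & yes\\
\bottomrule
\end{tabular}
\caption{Gradient estimation with the $p=n(2n-1)$ Majorana bilinears as generators, a Pauli observable $O$, and constant failure probability.}
\label{tab}
\end{table}

\paragraph{Hadamard tests and shift rules:} Our encoding combines the random evolution time of Banchi and Crooks \cite{BC} with a Hadamard test in which the observable and the generator exchange roles \cite{LDOWD}. Reductions from gradients to shadow tomography also appear in \cite{Abbas,HMS,Li}.

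\paragraph{Pauli and fermionic shadow tomography:} Single-copy measurements attain the classical rate for strings of bounded weight \cite{HKP20}, but need $\Omega(n/\epsilon^2)$ copies for Majorana bilinears \cite{KGKB}. The plan of finding the large expectation values first comes from Huang, Kueng and Preskill \cite{HKP21}. King, Gosset, Kothari and Babbush \cite{KGKB} used the fact that only $O(\epsilon^{-2})$ large bilinears can share an index. Both works find the large values by Bell sampling, which estimates their squares and therefore costs $\epsilon^{-4}$. Chen, Gong and Ye \cite{CGY} prove related lower bounds for few-copy measurements. Our threshold test replaces this step.

\paragraph{Gentle measurements:} Noisy tests on averages over many copies are a standard tool \cite{Aaronson,AR,BO,COPW}, and our second batch uses Sinha's weak-rotation probes \cite{Sinha}. The new ingredients are the test of Section~\ref{sec:test} and its disturbance bound, Theorem~\ref{thm:drift}. The proof of that bound uses spin coherent-state symbols in the manner of Berezin and Lieb \cite{Lieb}.

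\paragraph{General shadow tomography:} The best dimension-free bound for arbitrary observables is $O(\log p\log(p/\delta)/\epsilon^2)$, obtained by a minimax argument that gives no efficient circuit \cite{JHL,GPSTW}. Li \cite{Li} achieves polynomial time with $O(\log^4p\log(p/\delta)/\epsilon^2)$ copies. For bounded $\kappa$ we save factors of $\log p$ and $\log^4p$, respectively. For large $\kappa$ these general bounds remain better than ours.

\section{Preliminaries and Model}
\paragraph{Notation.} We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. For a random variable $X$, let $\|X\|_s=(\EE|X|^s)^{1/s}$. For an observable $P$ and $N$ copies of its system, $\bar P=\frac1N\sum_{i=1}^NP^{(i)}$ is the average over the copies. The adjoint of a channel $\Phi$ is $\Phi^*$.

\subsection{Pauli Strings}
A Pauli string is an element of $\{I,X,Y,Z\}^{\otimes n}$. We write $P\sim Q$ if two strings anticommute. In that case $iPQ$ is a string up to sign, and we denote this string by $P\star Q$. Moreover,
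\begin{equation}\label{eq:rot}
e^{i\phi P/2}Qe^{-i\phi P/2}=\cos\phi\;Q+\sin\phi\;iPQ .
\end{equation}
For a set $\CS$ of strings, $\cl$ is the smallest set that contains $\CS$ and is closed under $\star$. It is the Pauli basis of the DLA generated by $\CS$. Closedness under commutation means $\cl=\CS$. We do not assume this.

\subsection{General Framework}
Let $\CS=\{P_1,\dots,P_p\}$ consist of $p\ge2$ distinct non-identity strings, and put
\[
A=\sum_{j=1}^pa_jP_j,\qquad U(\vec a)=e^{iA},\qquad\rout=U(\vec a)\rho\,U(\vec a)^\dagger,\qquad\Loss(\vec a)=\tr(O\rout).
\]
The vector $\vec a\in\RR^p$ is known and the state $\rho$ is unknown. An \emph{$(\epsilon,\delta)$-estimate} of the gradient is a random vector that, with probability at least $1-\delta$, is within $\epsilon$ of $\nabla\Loss(\vec a)$ in every coordinate. Copies of $\rout$ may be measured jointly.

The observable is given by a block encoding, that is, a unitary $W$ on the system and an ancilla with $\langle0|W|0\rangle=O/\alpha$. A Pauli string is its own block encoding, with $\alpha=1$. An encoding with $\alpha=\|O\|$ always exists, so this assumption is no restriction when only copies are counted. We count arbitrary two-qubit gates and treat real parameters as exact; polynomially many bits of precision suffice.

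\subsection{Two Standard Facts}
\begin{fact}[Duhamel's formula]\label{fact:duhamel}
We have $\partial U/\partial a_j=i\tilde P_jU$, where $\tilde P_j=\int_0^1e^{isA}P_je^{-isA}\,ds$. Hence
\[
\frac{\partial\Loss}{\partial a_j}=i\tr\big(O[\tilde P_j,\rout]\big)=\tr\big(\tilde P_j\;i[\rout,O]\big).
\]
\end{fact}

\begin{fact}[\cite{Rio}]\label{fact:rio}
If $(M_t)$ is a real martingale in $L^s$ and $s\ge2$, then
$\|M_t-M_0\|_s^2\le(s-1)\sum_{l=1}^t\|M_l-M_{l-1}\|_s^2$.
\end{fact}

\section{The Local Commutation Index}
For a set $\CT$ of strings, let
\[
\beta(\CT)=\max_{\tau}\sum_{P\in\CT}\tr(P\tau)^2,
\]
where $\tau$ ranges over states. This quantity is known as the beta number or, after normalization, the commutation index \cite{XSW,KGKB}. We need a version localized at the elements of the DLA basis.

\begin{definition}\label{def:kappa}
For $Q\in\cl$, let $\CS_Q=\{P\in\CS:P\sim Q\}$. The \emph{local commutation index} of $\CS$ is
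\[
\kappa(\CS)=\max\Big\{1,\ \max_{Q\in\cl}\beta(\CS_Q)\Big\}.
\]
\end{definition}

\begin{lemma}\label{lem:index}
The following hold.
\begin{enumerate}
\item[(i)] If $\CT$ is a union of $r$ sets of pairwise anticommuting strings, then $\beta(\CT)\le r$.
\item[(ii)] For every state $\tau$ and every $Q\in\cl$, $\ \sum_{P\in\CS_Q}\tr((P\star Q)\tau)^2\le\kappa(\CS)$.
\item[(iii)] The set $Y\otimes\CS=\{Y\otimes P:P\in\CS\}$ satisfies $\kappa(Y\otimes\CS)\le\kappa(\CS)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By duality, $\sqrt{\beta(\CT)}$ is the maximum of $\|\sum_{P\in\CT}x_PP\|$ over real unit vectors $x$. For pairwise anticommuting strings, $(\sum x_PP)^2=I$. Since $\beta$ is subadditive, (i) follows.

For (ii), let $V=e^{-i\pi Q/4}$. Then $VPV^\dagger=iPQ$ for all $P\in\CS_Q$. The sum therefore equals $\sum_{P\in\CS_Q}\tr(PV^\dagger\tau V)^2\le\beta(\CS_Q)$.

For (iii), the set $\{I,Y\}\otimes\cl$ is closed under $\star$ and contains $Y\otimes\CS$. The members of $Y\otimes\CS$ that anticommute with $I\otimes Q$, or with $Y\otimes Q$, form the set $Y\otimes\CS_Q$. The dual formula gives $\beta(Y\otimes\CS_Q)=\beta(\CS_Q)$.
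\end{proof}

The next definition follows the description of free fermions by line graphs \cite{CF}.

\begin{definition}
The set $\CS$ is \emph{free-fermionic with multiplicity $r$} if the strings of $\cl$ can be labelled by two-element sets so that each label is used at most $r$ times, and two strings anticommute exactly when their labels share exactly one element.
\end{definition}

\begin{lemma}\label{lem:ff}
If $\CS$ is free-fermionic with multiplicity $r$, then $\kappa(\CS)\le2r$.
\end{lemma}
\begin{proof}
Let $Q$ have label $\{a,b\}$. The strings whose label contains $a$ but not $b$ split into $r$ sets without repeated labels, and each such set is pairwise anticommuting. The same holds with $a$ and $b$ exchanged. Apply Lemma~\ref{lem:index}(i).
\end{proof}

\begin{example}\label{ex:ff}
A commuting set has multiplicity one, using disjoint labels. Next, let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators, represented by pairwise anticommuting strings. Up to signs, the bilinears $i\gamma_a\gamma_b$ form a closed set, so any subset of them has multiplicity one. The bilinears span the DLA of the open transverse-field Ising chain. For the periodic chain, each string of the DLA is a bilinear or a bilinear times the parity operator, so the multiplicity is at most two.
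\end{example}

\begin{remark}
This is the principal class of small Pauli Lie algebras. In the classification of Aguilar et al.\ \cite{ACEB}, every connected Pauli Lie algebra is a direct sum of copies of either a free-fermionic algebra or one of the exponentially large algebras $\mathfrak{sp}(2^k)$, $\mathfrak{so}(2^k)$, $\mathfrak{su}(2^k)$. Our proofs do not use the classification.
\end{remark}

\section{Gradient Formulation and the Main Theorem}
In \cite{HMS}, the map $P_j\mapsto\tilde P_j$ is applied classically to estimated data. Closedness makes this map a $p\times p$ matrix, and the bound on its norm produces the exponential factor in \eqref{eq:old}. The map is an average of unitary conjugations, so it can instead be applied to the state before any measurement.

\begin{lemma}\label{lem:encode}
One copy of $\rout$, one controlled use of $W$ and one use of the ansatz suffice to prepare an $(n+1)$-qubit state $\tau$ such that
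\[
\frac{\partial\Loss}{\partial a_j}=2\alpha\tr\big((Y\otimes P_j)\tau\big)\qquad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Apply $W$ to $\rout\otimes|0\rangle\langle0|$, controlled on a qubit in the state $|+\rangle$, and discard the ancilla of $W$. With respect to the control qubit, the resulting state $\tau'$ has off-diagonal blocks $\tau'_{10}=O\rout/(2\alpha)$ and $\tau'_{01}=\rout O/(2\alpha)$. Thus $2\alpha\tr((Y\otimes H)\tau')=\tr(H\,i[\rout,O])$ for every operator $H$.

Now draw $s$ uniformly from $[0,1]$, apply $U(-s\vec a)=e^{-isA}$ to the system, and discard $s$. The resulting state $\tau$ satisfies $\tr((Y\otimes P_j)\tau)=\tr((Y\otimes\tilde P_j)\tau')$. Fact~\ref{fact:duhamel} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose we are given a partition $\CS=\CS^{(1)}\cup\dots\cup\CS^{(m)}$, possibly with $m=1$, and numbers $\kappa_i\ge\kappa(\CS^{(i)})$. Let $0<\epsilon\le\alpha$ and $0<\delta<1$. For every $\vec a$ and $\rho$, an $(\epsilon,\delta)$-estimate of $\nabla\Loss(\vec a)$ can be computed from
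\[
M=O\Big(\frac{\alpha^2}{\epsilon^2}\,\log\frac p\delta\;\sum_{i=1}^m\sqrt{\kappa_i}\Big)
\]
copies of $\rout$. The algorithm uses controlled-$W$ and the ansatz $M$ times each, $O(pM(n+M))$ further gates, and $O(p^2n)+\mathrm{poly}(M)$ classical time.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:est}. The algorithm never constructs the DLA. Lemma~\ref{lem:ff} gives the following consequence.

\begin{corollary}\label{cor:ff}
If $\CS$ is given as a union of $O(1)$ free-fermionic sets of multiplicity $O(1)$, then $O(\alpha^2\epsilon^{-2}\log(p/\delta))$ copies and polynomial time suffice for an $(\epsilon,\delta)$-estimate of the gradient.
\end{corollary}

\begin{example}
In the Jordan--Wigner representation, consider
\[
A=\sum_{a<b}t_{ab}\,i\gamma_a\gamma_b+\sum_{j<l}v_{jl}\,Z_jZ_l .
\]
This family has arbitrary hopping, pairing and density--density interactions, and it contains the Hubbard model on every graph. Its DLA has exponential dimension. Each of the two sums, however, uses a set of multiplicity one. Hence all derivatives with respect to $t_{ab}$ and $v_{jl}$ can be estimated from $O(\alpha^2\epsilon^{-2}\log(n/\delta))$ copies.
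\end{example}

\section{Efficient Estimation with Collective Measurements}\label{sec:est}
In this section and the next, $\CS$ is any set of $p\ge1$ strings on $n$ qubits, $\kappa\ge\kappa(\CS)$ is given, and $\tau$ is an unknown state. Write $\mu_Q=\tr(Q\tau)$. For $\eta,\delta\in(0,1)$, set
\[
q=\Big\lceil2\log_2\frac{16p}\delta\Big\rceil,\qquad J=\Big\lceil\frac q{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{4000\sqrt\kappa\,q}{\eta^2}\Big\rceil,\qquad\theta=\frac{\sqrt J}N .
\]
The constants are not optimized. Since $J\le2q/\eta^2$, we have $J\le N$ and
\begin{equation}\label{eq:budget}
q\kappa\theta^2\le\frac{\eta^2}{8\cdot10^6}.
\end{equation}

\begin{theorem}\label{thm:pauli}
Algorithm~\ref{alg} uses $2N$ copies of $\tau$. With probability at least $1-\delta$, its output satisfies $|\hat\mu_P-\mu_P|\le8\eta$ for all $P\in\CS$. It uses $O(pN(n+N))$ gates and $O(p^2n)+\mathrm{poly}(N)$ classical time.
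\end{theorem}

Taking $\CS$ to be the set of bilinears gives a result of independent interest.

\begin{corollary}\label{cor:cov}
For any state $\tau$ of $n\ge2$ fermionic modes, all entries $\tr(i\gamma_a\gamma_b\tau)$, $a<b$, can be estimated within $\epsilon$, with probability $1-\delta$ and in polynomial time, from $O(\log(n/\delta)/\epsilon^2)$ copies.
\end{corollary}

The analysis uses the following set and scales, which the algorithm does not know:
\[
\Sigma=\{P\in\CS:|\mu_P|\ge\eta\},\qquad\lambda_Q=\max\{|\mu_Q|,\eta\}.
\]
By Definition~\ref{def:kappa} and Lemma~\ref{lem:index}(ii), every $Q\in\cl$ satisfies
\begin{equation}\label{eq:sparse}
|\Sigma\cap\CS_Q|\le\frac\kappa{\eta^2},\qquad\sum_{P\in\CS_Q}\mu_{P\star Q}^2\le\kappa,\qquad\sum_{P\in\Sigma\cap\CS_Q}\lambda_{P\star Q}^2\le2\kappa .
\end{equation}
The third inequality follows from the first two.

\subsection{The Threshold Test}\label{sec:test}
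Define
\[
g(x)=\sqrt{J/\pi}\,e^{-Jx^2},\qquad h(x)=\int_{-3\eta}^{3\eta}g(x-y)\,dy,\qquad b_c(x)=e^{-J(x-c)^2}.
\]
The bound $\operatorname{erfc}(t)\le e^{-t^2}$ for $t\ge0$, together with $J\eta^2\ge q$, gives
\begin{equation}\label{eq:h}
h(x)\ge1-e^{-q}\ \text{ if }|x|\le2\eta,\qquad h(x)\le e^{-q}\ \text{ if }|x|\ge4\eta .
\end{equation}
We will use $h(\bar P)$ as one Kraus operator. The disturbance bound needs the derivative of every Kraus function to have a Fourier transform with Gaussian decay. For this reason we complete the measurement with a family of Gaussians, and not with $\sqrt{1-h^2}$.

\begin{lemma}\label{lem:kraus}
There is a positive measure $\nu$ on $\RR$ of total mass at most $4/\pi$ such that, for all $x$,
\[
h(x)^2+(1-h(x))^2+\int b_c(x)^2\,\nu(dc)=1 .
\]
\end{lemma}
\begin{proof}
The integral must equal $2h(x)(1-h(x))$. Let $D=\{(y,y'):|y|\le3\eta<|y'|\}$. Then
\[
2h(x)(1-h(x))=2\iint_Dg(x-y)g(x-y')\,dy\,dy'=\iint_Db_{(y+y')/2}(x)^2\,\frac{2J}\pi e^{-J(y-y')^2/2}\,dy\,dy'.
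\]
Take $\nu$ to be the image of the weight in the last integral under $(y,y')\mapsto(y+y')/2$. For fixed $t=y'-y$, the set of $y$ with $(y,y+t)\in D$ has length at most $|t|$. So the mass of $\nu$ is at most $\frac{2J}\pi\int|t|e^{-Jt^2/2}dt=4/\pi$.
\end{proof}

The \emph{test of $P$} acts on $N$ copies and has two outcomes. The outcome \emph{silent} has Kraus operator $h(\bar P)$. The outcome \emph{flag} has Kraus operators $I-h(\bar P)$ and $b_c(\bar P)$, the latter weighted by $\nu(dc)$. Let $\Phi_P$ be the channel obtained by ignoring the outcome.

The test has a finite-dimensional implementation. Let $\Pi_x$ be the spectral projectors of $\bar P$, where $x\in\{-1,-1+2/N,\dots,1\}$. The flag branch maps $\omega$ to $\sum_{x,x'}\Gamma_{xx'}\Pi_x\omega\Pi_{x'}$ for a positive semidefinite matrix $\Gamma$. With $\bar x=(x+x')/2$ we have $b_c(x)b_c(x')=e^{-J(x-x')^2/2}b_c(\bar x)^2$, and therefore
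\[
\Gamma_{xx'}=(1-h(x))(1-h(x'))+2e^{-J(x-x')^2/2}\,h(\bar x)(1-h(\bar x)).
\]
Let $|\Gamma_x\rangle$ be column $x$ of $\Gamma^{1/2}$, and let $|\mathrm{silent}\rangle$ be an additional orthogonal basis vector. The test applies the isometry
\begin{equation}\label{eq:iso}
V_P=\sum_x\Pi_x\otimes\big(h(x)|\mathrm{silent}\rangle+|\Gamma_x\rangle\big),
\end{equation}
measures whether the ancilla is $|\mathrm{silent}\rangle$, and discards the ancilla.

\begin{algorithm}[ht]
\caption{Two-Batch Pauli Estimation}\label{alg}
\textbf{Input:} $\CS,\kappa,\eta,\delta$, and two batches of $N$ copies of $\tau$.
\begin{algorithmic}[1]
\State On the first batch, test each $P\in\CS$ once. Let $\widehat\Sigma$ be the set of flagged strings.
\State Set $\hat\mu_P=0$ for $P\notin\widehat\Sigma$.
\For{$P\in\widehat\Sigma$, in a fixed order}
\State Couple each of $J$ fresh probe qubits $|+\rangle$ to the second batch by $\exp(-\frac i2Z\otimes\bar P)$.
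\State Measure $Y$ on these probes. Let $r_P$ be the mean outcome, clipped to $[-\sin1,\sin1]$.
\State Let $d_P$ be $J$ times the number of earlier strings of $\widehat\Sigma$ that anticommute with $P$.
\State Set $\hat\mu_P=\cos(1/N)^{-d_P}\arcsin r_P$.
\EndFor
\State \textbf{Return} $(\hat\mu_P)_{P\in\CS}$.
\end{algorithmic}
\end{algorithm}

The following theorem bounds the accumulated disturbance of the tests. It is proved in Section~\ref{sec:drift}.

\begin{theorem}\label{thm:drift}
Let $\omega$ be obtained from $\tau^{\otimes N}$ by applying $\Phi_P$ for any sequence of distinct strings $P\in\Sigma$. For each $Q\in\cl$, a measurement of $\bar Q$ in the state $\omega$ satisfies
\[
\Pr\big[\,|\bar Q-\mu_Q|>\lambda_Q/2\,\big]\le2^{1-q}.
\]
\end{theorem}

\subsection{Analysis of the Two Batches}
\begin{lemma}\label{lem:screen}
With probability at least $1-3p\,2^{-q/2}$, we have $\{P\in\CS:|\mu_P|\ge8\eta\}\subseteq\widehat\Sigma\subseteq\Sigma$.
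\end{lemma}
\begin{proof}
Consider an ideal process that tests the strings in $\Sigma$, and for every other string does nothing and records \emph{silent}. In this process $\widehat\Sigma\subseteq\Sigma$ always. Theorem~\ref{thm:drift} applies to the state of the batch before every step, averaged over the earlier outcomes.

Suppose $|\mu_P|\ge8\eta$. When the ideal process reaches $P$, we have $|\bar P|\ge4\eta$ except with probability $2^{1-q}$. By \eqref{eq:h}, the test is silent with probability at most $2^{1-q}+e^{-2q}\le3\cdot2^{-q/2}$.

Suppose instead $P\notin\Sigma$. Let $|\psi\rangle$ purify the ideal state of the batch and the outcome record just before this step. Here $|\bar P|\le2\eta$ except with probability $2^{1-q}$. By \eqref{eq:h} and \eqref{eq:iso}, the overlap of $V_P|\psi\rangle$ with $|\psi\rangle|\mathrm{silent}\rangle$ is
\[
\langle\psi|h(\bar P)|\psi\rangle\ge1-3\cdot2^{-q}.
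\]
On this input, the real and ideal steps thus give states at trace distance at most $\sqrt{6\cdot2^{-q}}\le3\cdot2^{-q/2}$.

Write the difference of the two processes as a telescoping sum whose $j$th term has ideal steps before step $j$ and real steps after it. Channels contract trace distance. Hence the two outcome records differ in total variation by at most $3\cdot2^{-q/2}|\CS\setminus\Sigma|$. Adding the failure probability of the ideal process, at most $3\cdot2^{-q/2}|\Sigma|$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:read}
Fix any $\widehat\Sigma\subseteq\Sigma$. For each $P\in\widehat\Sigma$, the second batch gives $|\hat\mu_P-\mu_P|\le8\eta$ with probability at least $1-5\cdot2^{-q/2}$.
\end{lemma}
\begin{proof}
The couplings do not depend on the probe outcomes. So the distribution of $\hat\mu_P$ is unchanged if the probes of earlier strings are measured in the $Z$ basis instead. We first analyze the process in which every probe is measured in this way.

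Number the probes $t=1,2,\dots$, and let $P_{(t)}$ be the string of probe $t$. The outcomes $z_t$ are independent uniform signs. Given these, the batch is in the state $\tau_t^{\otimes N}$, where $\tau_0=\tau$ and $\tau_t$ is $\tau_{t-1}$ conjugated by $\exp(-iz_tP_{(t)}/(2N))$. For $Q\in\cl$, put $x_Q(t)=\tr(Q\tau_t)$. This value is unchanged at step $t$ unless $P_{(t)}\sim Q$, in which case \eqref{eq:rot} gives
\[
x_Q(t)=\cos(1/N)\,x_Q(t-1)\pm z_t\sin(1/N)\,x_R(t-1),\qquad R=P_{(t)}\star Q,
\]
with a deterministic sign. Let $d_Q(t)$ count such steps up to time $t$. By \eqref{eq:sparse}, $d_Q(t)\le J\kappa/\eta^2$. Hence $\cos(1/N)^{d_Q(t)}\ge1-\kappa\theta^2/(2\eta^2)\ge1/2$.

It follows that $M_Q(t)=\cos(1/N)^{-d_Q(t)}x_Q(t)$ is a martingale starting at $\mu_Q$. Its increment at such a step has absolute value at most $\frac2N|M_R(t-1)|$. Let
\[
E=\max_{Q\in\cl,\;t}\|M_Q(t)-\mu_Q\|_{2q},
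\]
which is finite. Fact~\ref{fact:rio}, \eqref{eq:sparse} and \eqref{eq:budget} give
\[
\|M_Q(t)-\mu_Q\|_{2q}^2\le2q\,\frac{4J}{N^2}\sum_{P'\in\Sigma\cap\CS_Q}\big(|\mu_{P'\star Q}|+E\big)^2\le16q\kappa\theta^2\Big(1+\frac{E^2}{\eta^2}\Big)\le\frac{\eta^2+E^2}2 .
\]
Taking the maximum shows that $E\le\eta$.

Now let $t$ be the time just before the first probe of $P$, so that $d_P(t)=d_P$. The $J$ couplings of $P$ commute with $\bar P$. For the distribution of their outcomes we may therefore measure $\bar P$ first, with result $x\in[-1,1]$. Given $x$, the $Y$ outcomes are independent signs of mean $\sin x$. Markov's inequality and two applications of Hoeffding's inequality give
\begin{gather*}
\Pr[|M_P(t)-\mu_P|>2\eta]\le4^{-q},\\
\Pr[|x-x_P(t)|>\eta]\le2e^{-q/2},\qquad\Pr[|r_P-\sin x|>\eta]\le2e^{-q/2}.
\end{gather*}
The function $\arcsin$ is $2$-Lipschitz on $[-\sin1,\sin1]$. Outside these three events, $|\arcsin r_P-x_P(t)|\le3\eta$, so $|\hat\mu_P-M_P(t)|\le6\eta$ and $|\hat\mu_P-\mu_P|\le8\eta$. The three probabilities sum to at most $5\cdot2^{-q/2}$.
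\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
The two batches are independent. By Lemmas~\ref{lem:screen} and~\ref{lem:read}, all errors are at most $8\eta$ except with probability $8p\,2^{-q/2}\le\delta/2$.

To apply $V_P$, map $P$ to a single-qubit $Z$ on each copy, using $O(n)$ Clifford gates per copy. Compute the Hamming weight of these $N$ qubits into a register. Prepare the ancilla state in \eqref{eq:iso} controlled on this register, then undo the first two operations. There are $N+1$ ancilla states of dimension $N+2$, so the controlled preparation takes $O(N^2)$ gates. These states do not depend on $P$ and are computed once, in time $\mathrm{poly}(N)$.

The probes of one string take $O(nN+JN)$ gates, using the same Clifford circuits. All exponents $d_P$ can be computed in time $O(p^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Prepare copies of the state $\tau$ of Lemma~\ref{lem:encode}, drawing an independent time $s$ for each copy. For every $i$, apply Theorem~\ref{thm:pauli} on fresh copies to $Y\otimes\CS^{(i)}$, with $\eta=\epsilon/(16\alpha)$ and failure probability $\delta|\CS^{(i)}|/p$. By Lemma~\ref{lem:index}(iii), $\kappa_i$ bounds the index of this set. Multiply the estimates by $2\alpha$. A union bound gives the accuracy, and summing over $i$ gives the costs.
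\end{proof}

\section{Proof of Theorem~\ref{thm:drift}}\label{sec:drift}
We attach a moment potential to every $Q\in\cl$ and bound its growth under one test. Define
\[
F_Q(y)=1+\Big(\frac{4(y-\mu_Q)}{\lambda_Q}\Big)^{2q},\qquad T_Q=\EE\Big[F_Q\Big(\frac3N\sum_{i=1}^Nt_i\Big)\bigotimes_{i=1}^N(I+t_iQ)\Big],
\]
where the $t_i$ are independent and uniform on $[-1,1]$. The same formulas apply to a signed string, and $T_{-Q}=T_Q$.

\begin{lemma}\label{lem:pot}
We have $T_Q\succeq F_Q(\bar Q)$ and $\tr(T_Q\tau^{\otimes N})\le2$.
\end{lemma}
\begin{proof}
Under the density $(1+st)/2$ on $[-1,1]$, where $|s|\le1$, the variable $3t$ has mean $s$. On each joint eigenspace of $Q^{(1)},\dots,Q^{(N)}$, the operator $T_Q$ therefore acts as $\EE F_Q(y)$, for a variable $y$ whose mean is the eigenvalue of $\bar Q$. Jensen's inequality gives the first claim.

Similarly, $\tr(T_Q\tau^{\otimes N})=\EE F_Q(y)$, where $y$ is now the average of $N$ independent variables in $[-3,3]$ of mean $\mu_Q$. Integrating Hoeffding's bound $\Pr[|y-\mu_Q|>s]\le2e^{-Ns^2/18}$ gives $\EE(y-\mu_Q)^{2q}\le2(18q/N)^q$. Hence $\EE F_Q(y)\le1+2(288q/(N\eta^2))^q\le2$.
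\end{proof}

If $P$ commutes with $Q$, then $\Phi_P^*(T_Q)=T_Q$. The next lemma treats the other case. The factor $4^{-q}$ in it is what prevents disturbance from building up along chains of commutators.

\begin{lemma}\label{lem:step}
Let $P\sim Q$ and $R=P\star Q$. Then
\[
\Phi_P^*(T_Q)\preceq T_Q+w_R\big(T_Q+4^{-q}T_R\big),\qquad\text{where }\ 1+w_R=\exp\big(10^6q^2\theta^2\lambda_R^2/\eta^2\big).
\]
\end{lemma}
\begin{proof}
Neither $T_R$ nor $\lambda_R$ depends on the sign of $R$, so we take $R=iPQ$. Put $K=T_Q+4^{-q}T_R$.

\emph{Step 1: a positive symbol map.} The operators $P,Q,R$ anticommute pairwise and square to $I$. Thus $I+v_1P+v_2Q+v_3R\succeq0$ for every unit vector $v\in\RR^3$. For a continuous real function $f$ on $\RR^2$, let
\[
\CM[f]=\EE\Big[f(y,z)\bigotimes_{i=1}^N\big(I+v^i_1P+v^i_2Q+v^i_3R\big)\Big],\qquad y=\frac3N\sum_iv_2^i,\quad z=\frac3N\sum_iv_3^i,
\]
where $v^1,\dots,v^N$ are independent uniform unit vectors. The map $\CM$ is linear and order preserving. Each coordinate of a uniform unit vector is uniform on $[-1,1]$, and given that coordinate the other two have mean zero. Hence
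\[
\CM[F_Q(y)]=T_Q,\qquad\CM[F_R(z)]=T_R .
\]
By \eqref{eq:rot} and rotation invariance of the sphere, for real $u$ and $\phi=2u/N$,
\begin{equation}\label{eq:cov}
e^{iu\bar P}\CM[f(y,z)]e^{-iu\bar P}=\CM\big[f(y\cos\phi+z\sin\phi,\ z\cos\phi-y\sin\phi)\big].
\end{equation}
Let $G(\phi)=F_Q(y\cos\phi+z\sin\phi)$, viewed also as a function of $(y,z)$. Differentiating \eqref{eq:cov} twice at $u=0$ gives
\[
\Delta:=[\bar P,[\bar P,T_Q]]=-\frac4{N^2}\CM[G''(0)].
\]
Set $\Delta_+=\frac4{N^2}\CM[\,|G''(0)|\,]$. The Cauchy--Schwarz inequality, applied to the positive operators and the expectation that define $\CM$, gives
\begin{equation}\label{eq:cs}
|\langle\psi_1|\Delta|\psi_2\rangle|^2\le\langle\psi_1|\Delta_+|\psi_1\rangle\,\langle\psi_2|\Delta_+|\psi_2\rangle
\end{equation}
for all vectors $\psi_1,\psi_2$. Also, \eqref{eq:cov} gives $e^{iu\bar P}\Delta_+e^{-iu\bar P}=\frac4{N^2}\CM[\,|G''(2u/N)|\,]$.

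\emph{Step 2: a pointwise bound.} Fix $(y,z)$ and define
\[
\Lambda=\max\Big\{1,\ \frac{4|y-\mu_Q|}{\lambda_Q},\ \frac{2|z-\mu_R|}{\lambda_R}\Big\},\qquad\varrho=\frac{11\lambda_R}\eta,\qquad\ell(\phi)=\frac{4(y\cos\phi+z\sin\phi-\mu_Q)}{\lambda_Q}.
\]
Then $G=1+\ell^{2q}$ and $\Lambda^{2q}\le F_Q(y)+4^{-q}F_R(z)$. Moreover, $4|y|\le5\Lambda\lambda_Q$ and $4|z|\le6\Lambda\lambda_R$. Since $\lambda_Q,\lambda_R\ge\eta$, it follows that $|\ell'|\le\varrho\Lambda$ and $|\ell''|\le\varrho\Lambda$ for all $\phi$. As $|\ell(0)|\le\Lambda$, we also have $|\ell(\phi)|\le\Lambda e^{\varrho|\phi|}$. Using $\varrho\ge1$,
\[
|G''(\phi)|\le2q(2q-1)|\ell|^{2q-2}|\ell'|^2+2q|\ell|^{2q-1}|\ell''|\le(2q\varrho)^2e^{2q\varrho|\phi|}\Lambda^{2q}.
\]
Put $t=4q\varrho\theta$. Applying $\CM$ with $\phi=2u/N$, we obtain
\begin{equation}\label{eq:dplus}
e^{iu\bar P}\Delta_+e^{-iu\bar P}\preceq\frac{t^2}J\,e^{t|u|/\sqrt J}\,K\qquad\text{for all real }u .
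\end{equation}

\emph{Step 3: Fourier expansion of the test.} Let $\sum_k$ denote the sum over the two Kraus functions $h$ and $1-h$, together with the $\nu$-integral over the functions $b_c$. Let $\xi$ be Gaussian with mean $0$ and variance $2J$, so that $e^{-Jx^2}=\EE e^{i\xi x}$. Since $h'(x)=g(x+3\eta)-g(x-3\eta)$, every Kraus function satisfies $k'(x)=\EE[\hat k(\xi)e^{i\xi x}]$, where
\[
\hat k(\xi)=\pm2i\sqrt{J/\pi}\,\sin(3\eta\xi)\ \text{ for }k=h,\,1-h,\qquad\hat k(\xi)=i\xi e^{-i\xi c}\ \text{ for }k=b_c .
\]
Let $\xi'$ be an independent copy of $\xi$, and put $\zeta=(|\xi|+|\xi'|)/\sqrt J$. Then $\EE e^{a\zeta}\le4e^{2a^2}$ for $a\ge0$. By the mass bound in Lemma~\ref{lem:kraus},
\begin{equation}\label{eq:weight}
\sum_k|\hat k(\xi)\hat k(\xi')|\le\frac{8J}\pi+\frac4\pi|\xi\xi'|\le\frac J\pi(8+\zeta^2)\le4Je^\zeta .
\end{equation}
Let $s,s'$ be further independent variables, uniform on $[0,1]$. We have
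\[
k(x)-k(x')=(x-x')\,\EE\big[\hat k(\xi)e^{i\xi(sx+(1-s)x')}\big].
\]
Square this identity, using $(\xi',s')$ for the second factor, and compare blocks between the eigenspaces of $\bar P$. With $u=s\xi+s'\xi'$ and $u'=(1-s)\xi+(1-s')\xi'$, this yields
\begin{equation}\label{eq:double}
[k(\bar P),[k(\bar P),T_Q]]=\EE\big[\hat k(\xi)\hat k(\xi')\,e^{iu\bar P}\Delta\,e^{iu'\bar P}\big].
\end{equation}

\emph{Step 4: combining the bounds.} Both $|u|$ and $|u'|$ are at most $\sqrt J\zeta$. By \eqref{eq:cs} and \eqref{eq:dplus}, every vector $\psi$ satisfies
\[
|\langle\psi|e^{iu\bar P}\Delta e^{iu'\bar P}|\psi\rangle|\le\frac{t^2}Je^{t\zeta}\langle\psi|K|\psi\rangle .
\]
Since $\sum_kk^2=1$, we have $\Phi_P^*(T_Q)-T_Q=-\frac12\sum_k[k(\bar P),[k(\bar P),T_Q]]$. Now \eqref{eq:weight} and \eqref{eq:double} give
\[
\Phi_P^*(T_Q)-T_Q\preceq2t^2\,\EE\big[e^{(1+t)\zeta}\big]K\preceq8e^4t^2e^{4t^2}K .
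\]
Finally, $1+8e^4t^2e^{4t^2}\le e^{(4+8e^4)t^2}\le e^{441t^2}$. Since $t=44q\theta\lambda_R/\eta$ and $441\cdot44^2<10^6$, this is at most $1+w_R$.
\end{proof}

We now prove the theorem. Let $\omega_j$ be the state after the first $j$ channels, and let
\[
m_Q(j)=\tr(T_Q\omega_j),\qquad m^*=\max_{Q\in\cl,\;j}m_Q(j).
\]
The maximum is over a finite set. If the $j$th string $P$ commutes with $Q$, then $m_Q(j)=m_Q(j-1)$. Otherwise $P\star Q\in\cl$, and Lemma~\ref{lem:step} gives
\[
m_Q(j)+4^{-q}m^*\le(1+w_{P\star Q})\big(m_Q(j-1)+4^{-q}m^*\big).
\]
The strings are distinct members of $\Sigma$. By \eqref{eq:sparse} and \eqref{eq:budget}, the product of these factors is at most
\[
\prod_{P\in\Sigma\cap\CS_Q}(1+w_{P\star Q})\le\exp\big(2\cdot10^6q^2\theta^2\kappa/\eta^2\big)\le e^{q/4}.
\]
Lemma~\ref{lem:pot} gives $m_Q(0)\le2$, so $m^*\le e^{q/4}(2+4^{-q}m^*)$. Since $q\ge2$, this implies $m^*\le4e^{q/4}\le2^{q+1}$.

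If $|y-\mu_Q|>\lambda_Q/2$, then $F_Q(y)>4^q$. Because $F_Q(\bar Q)\preceq T_Q$, Markov's inequality bounds the probability in the theorem by $4^{-q}m^*\le2^{1-q}$. \qed

\section{Optimality and Extensions}
\subsection{A Matching Lower Bound}
The usual information-theoretic argument for shadow tomography (compare \cite{Aaronson}) applies to the gradient for every set of generators.

\begin{proposition}\label{prop:lower}
Let $\CS$ be any set of $p\ge2$ distinct non-identity strings, and let $0<\epsilon\le1/4$ and $0<\delta\le1/8$. There is a Pauli observable $O$ such that any algorithm producing an $(\epsilon,\delta)$-estimate of $\nabla\Loss(\vec0)$ for every $\rho$ needs $\Omega(\log(p/\delta)/\epsilon^2)$ copies.
\end{proposition}
\begin{proof}
A uniformly random string anticommutes with each $P_j$ with probability $1/2$. So some string $O$ anticommutes with at least $p/2$ of them. For these $j$, the operators $H_j=iOP_j$ are, up to sign, distinct non-identity strings, and $\partial_j\Loss(\vec0)=2\tr(H_j\rho)$. The other derivatives vanish.

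The state $\rho_{j,\pm}=2^{-n}(I\pm2\epsilon H_j)$ has gradient $\pm4\epsilon$ times the $j$th unit vector. An accurate estimate therefore identifies one of at least $p$ states. Each has relative entropy at most $4\epsilon^2$ with respect to $2^{-n}I$. If $M$ copies are used, Holevo's bound and Fano's inequality give
\[
4M\epsilon^2\ge(1-\delta)\ln p-\ln2 .
\]
The states $\rho_{j,+}$ and $\rho_{j,-}$ commute, and their relative entropy is $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-16M\epsilon^2}$, that is, $16M\epsilon^2\ge\ln(1/(4\delta))$. The two bounds together prove the claim.
\end{proof}

Rescaling $O$ shows that Corollary~\ref{cor:ff} is optimal jointly in $p$, $\delta$ and $\alpha/\epsilon$ in this range, even among algorithms with unbounded running time.

\subsection{Observables of Bounded Hilbert--Schmidt Norm}
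Under the hypothesis on $O$ in \eqref{eq:old}, a bound independent of $\kappa$ is also available.

\begin{proposition}\label{prop:hs}
Suppose $\tr O^2\le B$ and $\epsilon\le\sqrt B$. For any $\CS$ and $\vec a$, an $(\epsilon,\delta)$-estimate of the gradient can be obtained from $O(B\epsilon^{-2}\log(p/\delta))$ copies of $\rout$, measured one at a time.
\end{proposition}
\begin{proof}
Random Clifford measurements estimate the means of Hermitian operators $H_1,\dots,H_p$ within $\epsilon$, with probability $1-\delta$, from $O(\epsilon^{-2}\log(p/\delta)\max_j\tr H_j^2)$ copies \cite{HKP20}. By Fact~\ref{fact:duhamel}, $\partial_j\Loss=\tr(H_j\rout)$ with $H_j=i[O,\tilde P_j]$. Since $\|\tilde P_j\|\le1$, we have $\tr H_j^2\le4B$.
\end{proof}

As in \cite{HMS}, the classical processing of these shadows need not be efficient.

\section{Concluding Remarks}
For circuits generated by a constant number of free-fermionic families of bounded multiplicity, the gradient can be estimated in polynomial time at the classical rate, and this is optimal. The bound holds for all input states, all parameter values and all bounded observables. The Lie algebra enters only through the way disturbance spreads among its basis elements, and its dimension plays no role.

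The result has two limitations. First, the algorithm holds a whole batch of copies in quantum memory. Second, the factor $\sqrt\kappa$ is not optimal for large $\kappa$, as the polylogarithmic bounds of \cite{JHL,GPSTW,Li} show. In particular, we have not proved the classical rate for every closed set: the Pauli basis of $\mathfrak{su}(2^k)$ with growing $k$, and free-fermionic sets of growing multiplicity, remain open. It would also be useful to treat general quartic fermionic generators, and circuits with many layers.

\end{document}
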